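\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{task}[theorem]{Task}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\cb}{\mathrm{cb}}

\title{Quantum Computation with Non-Identical Bounded-Error Oracles:\\ Search and Error Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quantum algorithms that access their input through a sequence of bounded-error oracles. The oracles arrive in turn, each can be run forward or backward $m$ times in total, and their error probabilities vary arbitrarily in $[0,1/3]$. The cost is the number of oracles. We show that searching $N$ items costs $N\cdot 2^{-\Theta(\sqrt{m\log N})}$ for $m$ between an absolute constant and $\log N$. Thus, for a large enough constant $m$, search has a superpolylogarithmic speed-up but no polynomial one. We also show that for $m\ge2$ every $Q$-query algorithm can be simulated with $Q^{O(1+(\log Q)/m)}$ oracles. When $m$ is at most a small constant times $\log Q$, some partial function requires $Q^{\Omega((\log Q)/m)}$ oracles, so the worst-case overhead for constant $m\ge2$ is quasi-polynomial. The algorithms nest Zeno interrogations whose rotations are driven by the oracles. The lower bounds follow from a Harnack-type inequality for time-ordered products of contractions, proved with errors that fluctuate on many time scales.
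\end{abstract}

\section{Introduction}

A classical algorithm can use a subroutine that errs with probability $1/3$ by repeating each call and taking a majority. The repetitions need not be identically distributed. The subroutine may be replaced by a different one after every call, provided that each version has bounded error.

Quantum algorithms can also use bounded-error subroutines. One computes the majority, copies it, and runs all the calls backward to erase their garbage \cite{bbbv}. Even the logarithmic overhead can be avoided, for search \cite{hmw}, for recovering the whole input \cite{bnrw}, and in general \cite{bj}. These methods return to the same unitary or its inverse many times.

Hu, Li, Wang, Xue, Zhang and Zhong \cite{hu} asked what remains of quantum speed-ups when the unitary does not stay the same. In their model, different oracles arrive one after another and each allows $m$ queries. The means encoded by the oracles may deviate from a common value by a constant fraction of the target accuracy $\epsilon$. They showed that $m=O(\log(1/\epsilon))$ suffices for a nearly quadratic speed-up in estimating one bounded mean. They also proved lower bounds for small $m$, and proposed these as a step toward lower bounds for non-identical oracles in general.

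In many applications, a mean is estimated for all indices $i$ in superposition, as a subroutine of a larger algorithm. It is then not enough to obtain the right answer, because any trace that the oracles leave in the workspace can reveal $i$. The simplest case is that of deciding whether the $i$th mean is below $1/3$ or above $2/3$. This leads to our question: \emph{what does it cost to use a bounded-error subroutine coherently when it is replaced after every $m$ calls?}

Earlier work on noisy oracles does not answer this. When noise acts independently on each call, the speed-up for search can disappear \cite{rs,temme,rosmanis,bks}; see \cite{ars} for other functions. On the positive side, a $Q$-query algorithm can be run with $O(Q^3\log Q)$ calls to an oracle that randomly fails to act \cite{lmp}, and weak local noise can be distilled away \cite{sc}. In our setting, consecutive calls can be exact inverses of each other, while the errors may have arbitrary correlations over time.

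\paragraph*{Drifting Bandits}
Suppose that each of $N$ arms has mean reward near $1/2$ or near $1/2+\epsilon$, and we look for a good arm. With a fixed reward oracle, $\tilde O(\sqrt N/\epsilon)$ queries suffice \cite{hmw,wylc}. Drifting rewards have been studied for learners that query one arm at a time \cite{hcc}. Our results apply to queries in superposition. Let $\epsilon\ge1/\mathrm{poly}(N)$ and $m=o(\log N)$. If the means can drift by any constant fraction of the gap, then $N^{1-o(1)}/\epsilon$ oracles are necessary, even though the set of good arms never changes.

\subsection{Contributions}

Let $Q(f)$ be the usual bounded-error quantum query complexity of $f$. Let $T_m(f)$ be the number of non-identical bounded-error oracles needed to compute $f$ when they are used in turn, at most $m$ times each (Task~\ref{task}). The workspace is unrestricted. Our first result determines the speed-up for search, up to a constant in the exponent.

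\begin{theorem}[Informal version of Theorems~\ref{thm:search-up} and~\ref{thm:search-low}]\label{thm:one}
There is an absolute constant $m_0$ such that, for large $N$ and $m_0\le m\le\log N$,
\[
T_m(\OR_N)=N\cdot2^{-\Theta(\sqrt{m\log N})}.
\]
The lower bound holds for all $1\le m\le\log N$.
\end{theorem}

A polynomial speed-up for search is therefore possible exactly when $m=\Omega(\log N)$. The lower bound also extends to a small gap $\epsilon$, which gives the statement about bandits. Our second result concerns arbitrary algorithms.

\begin{theorem}[Informal version of Theorems~\ref{thm:sim-up} and~\ref{thm:sim-low}]\label{thm:two}
For $m\ge2$ and $Q\ge2$, every partial Boolean function with $Q(f)\le Q$ satisfies
\[
T_m(f)\le Q^{O(1+(\log Q)/m)}.
\]
Conversely, there is a constant $c>0$ such that, for large $Q$ and $1\le m\le c\log Q$, some partial Boolean function with $Q(f)\le Q$ satisfies
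\[
T_m(f)\ge Q^{\Omega((\log Q)/m)}.
\]
\end{theorem}

Thus one forward call and one backward call per oracle keep every exponential query speed-up superpolynomial. One call per oracle does not (Remark~\ref{rem:one}). A general simulation with polynomial overhead exists exactly when $m=\Omega(\log Q)$.

These results concern oracle complexity only. In particular, the search algorithm uses at least $N$ qubits. We do not optimize $m_0$, and we do not prove a speed-up for search when $m<m_0$.

\subsection{Techniques}

\subsubsection{Upper Bound}

We build an \emph{absorber}: a procedure that damps an amplitude for one value of an input bit and nearly preserves it for the other. Its quality is the ratio of the two damping rates.

To improve an absorber, we couple a new level to its input level by many weak rotations. The oracles set the rotation angles, which are larger in the case where the old absorber is transparent. In that case the rotations add up and drain the new level. In the other case the rotations are smaller, and the old absorber suppresses them further by the Zeno effect. The result is an absorber for the opposite bit value whose quality is larger by a factor $2^{\Omega(m)}$. No two angles ever need to agree. With $L$ levels we obtain quality $2^{\Omega(mL)}$ from $2^{O(mL^2)}$ oracles.

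Zeno interrogation is due to Kwiat et al.~\cite{kwiat}, and chained interrogations appear in \cite{hosten}. What we add is that the oracles drive the rotations at every level, so that the gains multiply.

For search, we run the absorber on all $N$ indices at once. On an unmarked index, the levels being rotated carry very small amplitudes. This allows the $N$ runs to share far fewer than $N$ oracles. Charging by amplitude is in the spirit of quantum Las Vegas complexity \cite{by}, and our implementation uses the truncated Taylor series method \cite{bccks}.

\subsubsection{Lower Bound}

\paragraph*{A Harnack-Type Inequality}
We construct two distributions on error sequences, one for the bit value $0$ and one for $1$. If the final state of an algorithm has variance $v$ under the first, then its means under the two distributions are at squared distance at most $Cv$, where $C=2^{O(m+\sqrt{m\log T})}$. In other words, a state that depends on the bit must also depend on the errors.

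Regev and Schiff \cite{rs} charged progress to a loss of coherence for independent faults. Here the algorithm can cancel slow errors and average out fast ones, so we use a hierarchy of time scales. We prove by induction that a block of oracles behaves like a single oracle, up to a remainder controlled by the coherence it destroys.

\paragraph*{From One Bit to Many}
For search, the variances summed over all indices are $O(mT)$, and the lower bound follows. For Theorem~\ref{thm:two}, we prove an XOR lemma using the factorization of completely bounded forms \cite{cs,ps}, a tool brought to query complexity in \cite{abp}. It shows that the parity of many bits can be read only incoherently. We then hide an instance of Simon's problem behind such parities.

\subsection{Organization}
Section~\ref{sec:prel} defines the model. Section~\ref{sec:up} gives the algorithms, and Section~\ref{sec:low} gives the lower bounds. Three technical lemmas are proved in the appendices.

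\section{Preliminaries}\label{sec:prel}

\subsection{Notations}
Logarithms are to base two, and $[N]=\{1,\dots,N\}$. A contraction is an operator of norm at most one. A \emph{law} is a probability measure on a finite set. Inequalities between measures are pointwise.

\subsection{Input Model}

\begin{definition}[Bounded-error oracle]\label{def:oracle}
A bounded-error oracle for $x\in\{0,1\}^N$ is a unitary $O=\sum_i\kb ii\otimes O_i$ such that
\[
O_i\ket{\mathbf 0}=\sqrt{1-q_i}\,\ket{g_i^0}\ket0+\sqrt{q_i}\,\ket{g_i^1}\ket1,
\qquad |q_i-x_i|\le\tfrac13,
\]
where $\ket{g_i^0}$ and $\ket{g_i^1}$ are unknown unit vectors. We call the last qubit a \emph{sample}. A query applies $O$, $O^\dagger$ or the identity, as selected by a control register.
\end{definition}

\begin{task}[Computing with non-identical oracles]\label{task}
Let $f$ be a partial Boolean function and let $x$ be in its domain. Let $O^{(1)},\dots,O^{(T)}$ be bounded-error oracles for $x$ on a common space, fixed in advance and otherwise arbitrary. In round $t$ the algorithm makes at most $m$ queries, all to $O^{(t)}$. It may keep any quantum state between rounds. It must output $f(x)$ with probability at least $2/3$. We write $T_m(f)$ for the least sufficient number of rounds $T$.
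\end{task}

Every round counts, whether or not its oracle is queried. Access in turn is the convention of the lower bound for general $m$ in \cite{hu}, and it matters here. If an algorithm could go back to earlier oracles, then $m=2$ would allow ordinary majority voting and uncomputation.

\subsection{Quantum Subroutines}

A circuit \emph{block-encodes} a contraction $A$ if $A$ is its block in which all ancillas start and end in $\ket{\mathbf0}$. We use the following standard facts \cite{bccks,gslw}.
\begin{itemize}
\item A known contraction can be block-encoded without queries.
\item Running block-encodings one after another, with fresh ancillas, block-encodes their product. This respects the order of the oracles.
\item If $|c_0|+|c_1|+|c_2|\le1$, then two controlled uses of a block-encoding of $A$ give one of $c_0I+c_1A+c_2A^2$.
\item Three uses of a block-encoding of $A$ or its inverse give one of $3A-4AA^\dagger A$. This is oblivious amplitude amplification.
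\end{itemize}
Suppose $\|A\psi-\psi'\|\le\xi$ for unit vectors $\psi,\psi'$. Then an outcome that has probability $p$ in $\psi'$ has probability at least $p-2\xi$ when the circuit runs on $\psi$. So it suffices to analyze the contractions.

\section{Upper Bound}\label{sec:up}

\subsection{Nested Absorbers}

We first consider a single bit $x$ and a real vector space with basis $\ket0,\dots,\ket L$, whose elements we call levels. Fix $\eta\in(0,1/6]$.

\begin{definition}[Step]\label{def:step}
For $b\in\{0,1\}$, a \emph{$b$-step of strength $\theta$} on an ordered pair of levels is a contraction that fixes all other levels and acts on the pair as
\[
\begin{pmatrix}a&-\theta h\\ \theta h&a\end{pmatrix},
\qquad 1-\theta^2\le a\le1,
\qquad
\begin{cases}1/2\le h\le1&\text{if }x=b,\\ |h|\le\eta&\text{if }x\ne b.\end{cases}
\]
The values of $a$ and $h$ may change arbitrarily from step to step.
\end{definition}

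Let $b_L=1$ and $b_{j-1}=1-b_j$. Starting from $\Gamma_0=\gamma_0=\eta^2/10$, define
\begin{equation}\label{eq:params}
n_j=\Big\lceil\frac{20}{\gamma_j}\Big\rceil,\quad
y_j=\frac{\eta}{\sqrt{n_j\Gamma_j}},\quad
\theta_j=\frac{y_j}{n_j},\quad
\Gamma_{j+1}=\frac{y_j^2}{5n_j\gamma_j},\quad
\gamma_{j+1}=2y_j^4 .
\end{equation}
The procedure $A_j$ in Algorithm~\ref{alg} will damp level $j$ by at least $\Gamma_j$ if $x=b_j$, and by at most $\gamma_j$ otherwise.

\begin{algorithm}[ht]
\caption{The nested absorber $A$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Procedure $A_0$:} multiply the amplitude on level $0$ by $1-\Gamma_0$.
\STATE \textbf{Procedure $A_{j+1}$}, for $0\le j<L$\textbf{:}
\FOR{$t=1,\dots,n_j$}
\STATE Apply a $b_{j+1}$-step of strength $\theta_j$ to the levels $(j+1,j)$.
\STATE Run $A_j$.
\ENDFOR
\STATE End $A_{j+1}$ by setting the amplitude on level $j$ to zero.
\STATE \textbf{Procedure $A$:} run $A_L$ a total of $\lceil1/\Gamma_L\rceil$ times.
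\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:absorber}
There is an absolute constant $\kappa$ such that the following hold for all $L\ge1$.
\begin{enumerate}
\item $A$ has at most $\eta^{-\kappa L^2}$ steps. It maps $\ket L$ to $c\ket L$, where $0\le c\le1/e$ if $x=1$, and $1-2(10\eta^2)^L\le c\le1$ if $x=0$.
\item Each step, of strength $\theta$, can be assigned numbers $\alpha,\beta$ that depend only on its position in $A$, with $\theta,\alpha,\beta\in[\eta^{\kappa L^2},1]$ and
\[
\sum_{\text{steps}}\theta\alpha\beta\le\frac2\eta\,(5\cdot10^4\eta^2)^L .
\]
If $x=0$ and $A$ starts from $\ket L$, then the amplitudes on the two levels of the step have absolute value at most $\alpha$ and $\beta$, respectively, before and after it. If the step is a rotation, this also holds at all intermediate angles.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:absorber}.
\end{proof}

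\subsection{Simulation of Arbitrary Query Algorithms}

\begin{theorem}\label{thm:sim-up}
Let $m\ge2$ and $0<\xi\le1/4$. With $(1/\xi)^{O(1+\log(1/\xi)/m)}$ oracles, one can block-encode an operator within distance $\xi$ of $\sum_i(-1)^{x_i}\kb ii$. Consequently, if $Q(f)\le Q$ and $Q\ge2$, then $T_m(f)\le Q^{O(1+(\log Q)/m)}$.
\end{theorem}

\begin{proof}
By using fewer queries if necessary, we may assume $m\le\log(1/\xi)$. Let $\ell=\lfloor m/2\rfloor$. We first choose a function $X^b\in[-1,1]$ of $\ell$ samples whose mean $h$ satisfies Definition~\ref{def:step}.
\begin{itemize}
\item If $\ell<36$, let $X^b$ be the indicator that the first sample equals $b$, minus $1/6$. This works with $\eta=1/6$.
\item If $\ell\ge36$, let $X^b$ be the indicator that more than half of the samples equal $b$. By Hoeffding's inequality, this works with $\eta=e^{-\ell/18}$.
\end{itemize}
In both cases $\log(1/\eta)=\Theta(m)$.

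Each step uses one oracle. Prepare $\ell$ samples for the index $i$, rotate the two levels by $\arcsin(\theta X^b)$, and undo the preparation. The encoded block is the average of this rotation over the samples. It is a $b$-step for $x_i$, with $a=\E\sqrt{1-(\theta X^b)^2}$. Hence Algorithm~\ref{alg} block-encodes $\sum_ic_i\kb ii$, where each $c_i$ is as in Lemma~\ref{lem:absorber}.

Now apply a Zeno interrogation. Take a qubit with basis $u,v$ and let $k=\lceil15/\xi\rceil$. Repeat $k$ times: rotate the qubit by $\pi/k$, and then run $A$ with fresh oracles, controlled on $v$.

If $x_i=0$, the product is within $2k(10\eta^2)^L$ of the rotation by $\pi$, which is $-I$. If $x_i=1$ and the qubit starts in $u$, the amplitude on $v$ before each rotation is at most $(\pi/k)/(e-1)$. Each rotation then changes the amplitude on $u$ by at most $\frac32(\pi/k)^2\le15/k^2$.

Choose $L=O(1+\log(1/\xi)/m)$ with $2k(10\eta^2)^L\le\xi$. In both cases the $(u,u)$ entry is within $\xi$ of $-(-1)^{x_i}$, and we correct the sign. The number of oracles is $k\,2^{O(mL^2)}=2^{O(\log^2(1/\xi)/m)}$.

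Finally, take an $O(Q)$-query algorithm for $f$ with error $1/10$. Replace each controlled phase query by the controlled version of this construction, with $\xi$ a small constant times $1/Q$.
\end{proof}

\subsection{Search}

We give each index $i\in[N]$ its own register, called a \emph{site}. For two levels $u,v$, let $G_i=\kb vu-\kb uv$ acting on site $i$. The next lemma rotates all sites together.

\begin{lemma}\label{lem:parallel}
Let $\theta,\alpha,\beta\in[N^{-1/20},1]$, $r=\lceil16N\theta\alpha\beta\rceil$, and $h\in[-1,1]^N$. With six controlled uses of a block-encoding of $\sum_ih_i\kb ii$ or its inverse, one can block-encode an operator $\tilde S$ such that
\[
\Big\|\tilde S\psi-\exp\Big(\frac\theta r\sum_ih_iG_i\Big)\psi\Big\|=O\Big(\frac{N^{-3/10}}{r}\Big)
\]
for every product $\psi=\bigotimes_i\psi_i$ of real unit vectors with
\[
\sum_i\langle u|\psi_i\rangle^2\le2N\alpha^2
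\qquad\text{and}\qquad
\sum_i\langle v|\psi_i\rangle^2\le2N\beta^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:parallel}.
\end{proof}

\begin{theorem}\label{thm:search-up}
Let $m_0=2500$. For large $N$ and $m_0\le m\le\log N$, there is an algorithm that uses $N\cdot2^{-\Omega(\sqrt{m\log N})}$ oracles and, with probability at least $2/3$, finds an index with $x_i=1$ or correctly reports that there is none.
\end{theorem}

\begin{proof}
Set
\[
\ell=\min\{\lfloor m/12\rfloor,\lfloor c_1\log N\rfloor\},\qquad
\eta=e^{-\ell/18},\qquad
L=\bigg\lfloor\sqrt{\frac{\log N}{20\kappa\log(1/\eta)}}\bigg\rfloor ,
\]
where the constant $c_1>0$ is small enough that $L\ge2$. Then $\eta\le10^{-5}$, $\eta^{-\kappa L^2}\le N^{1/20}$, and $\eta^{L-1}=2^{-\Omega(\sqrt{m\log N})}$.

For a given oracle and bit $b$, let $h_i$ be the probability that more than half of $\ell$ samples for index $i$ equal $b$. Then $h_i\in[1-\eta,1]$ if $x_i=b$, and $h_i\in[0,\eta]$ otherwise. Preparing the samples, projecting, and undoing the preparation block-encodes $\sum_ih_i\kb ii$ with $2\ell$ queries. So one oracle suffices for one application of Lemma~\ref{lem:parallel}.

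\emph{The ideal process.} Start every site in $\ket L$ and run Algorithm~\ref{alg} on all sites together. To damp or erase a level, rotate the removed amplitude into a new basis state of that site. To perform a step with parameters $\theta,\alpha,\beta$, apply $\exp(\frac\theta r\sum_ih_iG_i)$ once for each of the next $r=\lceil16N\theta\alpha\beta\rceil$ oracles.

This rotates site $i$ by $\theta$ times the average of its values $h_i$, which is a valid $b$-step for $x_i$. The state is always a product of real unit vectors. By Lemma~\ref{lem:absorber}, the number of oracles is at most
\[
16N\sum_{\text{steps}}\theta\alpha\beta+N^{1/20}\le16N\eta^{L-1}+N^{1/20}.
\]
At the end, measure every site, and call $i$ a \emph{candidate} if its site is not in $\ket L$. A marked index is a candidate with probability at least $1-e^{-2}>0.86$. An unmarked one is a candidate with probability at most $4(10\eta^2)^L\le\eta^L$.

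\emph{The implementation.} Suppose at most $\sqrt N$ indices are marked. At every moment of a step, the ideal state satisfies
\[
\sum_i\langle u|\psi_i\rangle^2\le N\alpha^2+\sqrt N\le2N\alpha^2,
\]
and likewise for $v$. Replace each exponential by the contraction from Lemma~\ref{lem:parallel}. Telescoping along the ideal process bounds the total error by $O(N^{1/20}N^{-3/10})=o(1)$.

\emph{Verification.} Discard the candidate list if it has more than $100N\eta^L+\sqrt N$ entries. Then add $\lceil10\sqrt N\rceil$ uniformly random indices to it. Test each listed index by a majority of $O(\log N)$ measured samples from fresh oracles, so that all tests are correct with probability at least $0.99$.

If the number of marked indices is between $1$ and $\sqrt N$, then Markov's inequality shows that the list contains a marked index with probability at least $0.85-o(1)$. If the number is larger, the random indices contain one with probability at least $1-e^{-10}$. In total we use $O((N\eta^{L-1}+\sqrt N)\log N)=N\cdot2^{-\Omega(\sqrt{m\log N})}$ oracles.
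\end{proof}

\section{Lower Bound}\label{sec:low}

\subsection{A Harnack-Type Inequality}

In our hard instances, $O^{(t)}_i$ rotates one qubit by an angle $z_{t,i}$, so that $q_{t,i}=\sin^2z_{t,i}$. The angle belongs to a finite set $Z_{x_i}$. Each of the disjoint sets $Z_0,Z_1$ consists of $2m+1$ equally spaced points spanning an interval of length $\Delta$. Their union $Z$ lies in an interval of length $a\Delta\le\pi/2$, where $a$ is a constant. For Definition~\ref{def:oracle} we use the intervals $[0,\pi/6]$ and $[\pi/3,\pi/2]$, so that $\Delta=\pi/6$ and $a=3$.

Let $\mathcal P$ be the space of trigonometric polynomials of degree at most $m$, restricted to $Z$.

\begin{definition}[System]
A \emph{system} of length $n$ is a sequence $U_1,\dots,U_n$ of matrix-valued functions on $Z$, with entries in $\mathcal P$, such that every $U_t(z)$ is a contraction. For a signed measure $\sigma$ on $Z^n$, put
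\[
M(\sigma)=\sum_{w\in Z^n}\sigma(w)\,U_n(w_n)\cdots U_1(w_1).
\]
\end{definition}

We defer all measurements, so that each round of an algorithm is unitary. If the angles of all indices but one are fixed, then the rounds form a system.

\begin{lemma}\label{lem:harnack}
For all $m,T\ge1$ there are laws $\mu$ on $Z_0^T$ and $\nu$ on $Z_1^T$, and a number $1\le C\le2^{O(m+\sqrt{m\log T})}$, such that every system of length $T$ and every vector $\psi$ satisfy
\[
\|M(\nu)\psi-M(\mu)\psi\|^2\le C\big(\|\psi\|^2-\|M(\mu)\psi\|^2\big).
\]
The implied constant depends only on $a$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:harnack}.
\end{proof}

For a unitary system, the expression in parentheses is the variance of the final state under $\mu$.

\subsection{Lower Bound for Search}

\begin{theorem}\label{thm:search-low}
For $1\le m\le\log N$, we have $T_m(\OR_N)\ge N\cdot2^{-O(\sqrt{m\log N})}$.

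Further, fix $c\in(0,1/3]$, let $0<\epsilon\le1/8$, and replace the promise in Definition~\ref{def:oracle} by $|q_i-\frac12-\epsilon x_i|\le c\epsilon$. Then, for $1\le m\le\log(N/\epsilon)$, computing $\OR_N$ requires $(N/\epsilon)\cdot2^{-O(\sqrt{m\log(N/\epsilon)})}$ oracles. Here the implied constant depends only on $c$.
\end{theorem}

\begin{proof}
For the second statement, let $Z_b$ start at $\arcsin\sqrt{1/2+\epsilon b}$ and take $\Delta=c\epsilon$. The derivative of $\sin^2$ lies in $[1/2,1]$ on the relevant range. So the sets are disjoint, the promise holds, and we may take $a=3/c$.

Consider a correct algorithm with $T$ rounds and initial state $\psi_0$. Draw the angle sequences $w_1,\dots,w_N$ of the $N$ indices independently from $\mu$. Let $w^{(i)}$ be obtained by resampling $w_i$, and let $\psi(w)$ be the final state.

Let $\chi,\chi'$ be the states just before some query in the runs on $w$ and $w^{(i)}$, and let $\Pi_i$ project onto query index $i$. The two queries differ only on the range of $\Pi_i$, and there by at most $\Delta$. So the query changes $\langle\chi,\chi'\rangle$ by at most $\frac\Delta2(\|\Pi_i\chi\|^2+\|\Pi_i\chi'\|^2)$. Since $w$ and $w^{(i)}$ have the same law, summing over indices and queries gives
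\[
\sum_i\E\big[1-\operatorname{Re}\langle\psi(w),\psi(w^{(i)})\rangle\big]\le\Delta mT .
\]
Conditioned on the other sequences, the $i$th term equals $v:=1-\|M(\mu)\psi_0\|^2$ for the system at index $i$. Fix $i$ and the other sequences so that $v\le\Delta mT/N$.

Drawing $w_i$ from $\mu$ gives oracles for the all-zero input. Drawing it from $\nu$ gives oracles for an input with one marked index. By correctness, any two resulting final states, one of each kind, have overlap at most $2\sqrt2/3$. Lemma~\ref{lem:harnack} now gives
\[
1-\tfrac{2\sqrt2}{3}\le1-\operatorname{Re}\langle M(\mu)\psi_0,M(\nu)\psi_0\rangle\le v+\sqrt{Cv}.
\]
Hence $v=\Omega(1/C)$ and $T=\Omega(N/(\Delta mC))$. We may assume $T\le N/\Delta$, and the bound on $C$ then proves both statements.
\end{proof}

\subsection{Lower Bound for Simulation}

For $b\in\{0,1\}$, define a law $\beta_b$ on the angle sequences of a group of $d$ indices. Choose $d$ bits uniformly subject to having parity $b$. Then draw each index's sequence independently, from $\mu$ if its bit is $0$ and from $\nu$ if it is $1$.

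\begin{lemma}\label{lem:xor}
Consider a $T$-round algorithm, and fix the angles of all indices outside the group. Its final state satisfies
\[
\|\E_{\beta_0}\psi-\E_{\beta_1}\psi\|\le2\Big(1-\frac1{4C}\Big)^d .
\]
\end{lemma}

\begin{proof}
Let $\sigma=(\mu-\nu)/2$, and let $\|\sigma\|_{\cb}$ be the supremum of $\|M(\sigma)\|$ over all systems. For a system and a unit vector $\psi$, put $s=2\|M(\sigma)\psi\|$. By Lemma~\ref{lem:harnack},
\[
s\le1+\|M(\mu)\psi\|\le1+\sqrt{1-s^2/C}\le2-\frac{s^2}{2C}.
\]
Treating $s\le1$ and $s>1$ separately, we get $\|\sigma\|_{\cb}\le1-1/(4C)$.

View $\mathcal P\subseteq\ell_\infty(Z)$ as an operator space. By definition, $\|\sigma\|_{\cb}$ is the completely bounded norm of the multilinear form
\[
(f_T,\dots,f_1)\longmapsto\sum_w\sigma(w)\prod_tf_t(w_t).
\]
We use the factorization theorem of Christensen and Sinclair \cite{cs}, in the version for operator spaces due to Paulsen and Smith \cite{ps}. It states that such a form equals $\|\sigma\|_{\cb}W_T(f_T)\cdots W_1(f_1)$, where the $W_t\colon\mathcal P\to B(\mathcal K_{t-1},\mathcal K_t)$ are completely contractive linear maps and the $\mathcal K_t$ are Hilbert spaces with $\mathcal K_0=\mathcal K_T=\mathbb C$.

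Round $t$ of the algorithm is a unitary $U_t(z_1,\dots,z_d)$ with entries in $\mathcal P^{\otimes d}$. Apply $W_t$ to one variable at a time. By complete contractivity, the result is always a contraction for every value of the remaining variables. After $d$ applications we obtain a contraction $\tilde U_t$. Since $\beta_0-\beta_1=2\sigma^{\otimes d}$, multilinearity gives
\[
\E_{\beta_0}\psi-\E_{\beta_1}\psi=2\|\sigma\|_{\cb}^d\,\tilde U_T\cdots\tilde U_1\psi_0 ,
\]
where $\psi_0$ is the initial state.
\end{proof}

We use a Boolean version of Simon's problem \cite{simon,bfnr}. For $y\colon\{0,1\}^k\to\{0,1\}$, define
\[
\Per_k(y)=\begin{cases}
1&\text{if some $s\ne0$ has $y(u)=y(u\oplus s)$ for all $u$},\\
0&\text{if every $s\ne0$ has $\Pr_u[y(u)=y(u\oplus s)]\le3/4$}.
\end{cases}
\]
A Fourier sample of $(-1)^y$ is orthogonal to $s$ with probability $\Pr_u[y(u)=y(u\oplus s)]$. So $\Per_k$ is decided by checking whether $O(k)$ Fourier samples span $\{0,1\}^k$.

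\begin{theorem}\label{thm:sim-low}
There is a constant $c>0$ such that, for all large $Q$ and all $1\le m\le c\log Q$, some partial Boolean function $f$ has $Q(f)\le Q$ and $T_m(f)\ge Q^{\Omega((\log Q)/m)}$.
\end{theorem}

\begin{proof}
Let $k\ge m$ be large, $n=2^k$, and $T=\lfloor n^{1/3}\rfloor$. Take $C=2^{O(\sqrt{mk})}$ from Lemma~\ref{lem:harnack} and put $d=\lceil8Ck\rceil$. The bound in Lemma~\ref{lem:xor} is then at most $\xi:=2e^{-2k}$. Let $f$ be $\Per_k$ with each value $y(u)$ given as the parity of its own group of $d$ bits. Then $Q(f)=O(kd)\le2^{c_2\sqrt{mk}}$ for a constant $c_2$.

Suppose that $T$ rounds suffice for $f$. For a given $y$, draw the angles of each group $u$ independently from $\beta_{y(u)}$. Let $g$ be the rejecting component of the final state, as a function of the angles. Let $\E_u$ average over group $u$. The orthogonal decomposition of $g$ in $L^2$ \cite{es} has components
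\[
g_S=\prod_{u\in S}(I-\E_u)\prod_{u\notin S}\E_u\;g,\qquad S\subseteq\{0,1\}^k .
\]
The rejection probability is $\sum_S\|g_S\|_2^2$. Expanding every query over its index writes $g$ as a sum of functions of at most $mT$ groups each. Hence $g_S=0$ whenever $|S|>mT$.

For $s\ne0$, let $r_s(y)$ be the sum of $\|g_S\|_2^2$ over all sets $S$ that contain no pair $\{u,u\oplus s\}$. A fixed set of size at most $mT$ contains such a pair for at most a fraction $(mT)^2/n$ of the nonzero $s$. By Hoeffding's inequality, a uniform $y$ has $\Per_k(y)=0$ with probability at least $1-ne^{-n/16}$. So for some $s\ne0$,
\begin{equation}\label{eq:uniform}
\E_{y\text{ uniform}}\,r_s(y)\ge\frac23-\frac{(mT)^2}{n}-o(1)=\frac23-o(1).
\end{equation}

Fix this $s$ and a pair $\{u,u'\}$ with $u'=u\oplus s$. Write $r_s=r'+r''$, where $r'$ collects the sets that omit $u'$, and $r''$ collects those that contain $u'$ and therefore omit $u$.

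We have $r'=\|\Pi\,\E_{u'}g\|_2^2$, where $\Pi$ is an orthogonal projection on functions of the other groups. Neither $\Pi$ nor this norm depends on $y(u')$. By Lemma~\ref{lem:xor}, flipping $y(u')$ changes $\E_{u'}g$ by at most $\xi$ pointwise, so it changes $r'$ by at most $2\xi$. In the same way, flipping $y(u)$ changes $r''$ by at most $2\xi$.

Therefore, if we replace the independent uniform bits $y(u),y(u')$ by two copies of one uniform bit, the expectation of $r_s$ changes by at most $4\xi$. Doing this for all $n/2$ pairs changes it by at most $2n\xi=o(1)$. Afterward $y$ has period $s$, so $r_s(y)\le1/3$ by correctness. This contradicts \eqref{eq:uniform}, and so $T_m(f)>2^{k/3}$.

Finally, take $c=1/c_2$ and $k=\lfloor\log^2Q/(c_2^2m)\rfloor$. Then $k\ge\lfloor c\log Q\rfloor\ge m$ and $Q(f)\le Q$.
\end{proof}

\begin{remark}\label{rem:one}
The condition $m\ge2$ in Theorem~\ref{thm:sim-up} is necessary. For $m=1$, take error-free oracles and multiply each $O^{(t)}_i$ by an independent uniform sign. Averaging over the signs of an index removes every term in which that index is queried. The argument above then applies with $d=1$ and $\xi=0$. It gives $T_1(\Per_k)=\Omega(2^{k/2})$, although $Q(\Per_k)=O(k)$.
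\end{remark}

\appendix

\section{Proof of the Upper Bound}

\subsection{Proof of Lemma~\ref{lem:absorber}}\label{app:absorber}

\paragraph*{Parameters.}
Let $C_j=\Gamma_j/\gamma_j$. By \eqref{eq:params}, $\Gamma_{j+1}=y_j^4C_j/(5\eta^2)$, and so $C_j=(10\eta^2)^{-j}\ge1$. By induction,
\[
\gamma_j\le\Gamma_j\le\frac{\eta^2}{10},\qquad
20\le n_j\gamma_j\le21,\qquad
\frac{\eta^2}{21C_j}\le y_j^2\le\frac{\eta^2}{20C_j},\qquad
\frac{y_j^2}{105}\le\Gamma_{j+1}\le\frac{y_j^2}{100}.
\]
Hence $n_j$, $1/\theta_j$ and $1/\Gamma_j$ are all at most $\eta^{-O(j+1)}$, and $A$ has $\eta^{-O(L^2)}$ steps.

\paragraph*{Damping rates.}
Suppose the levels below $j$ are empty. Then $A_j$ leaves them empty, fixes the levels above $j$, and multiplies level $j$ by a real number $c$. We show by induction that $c\in[0,1]$ and
\begin{equation}\label{eq:rates}
c\le1-\Gamma_j\ \text{ if }x=b_j,\qquad c\ge1-\gamma_j\ \text{ if }x\ne b_j .
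\end{equation}
This is clear for $j=0$. Consider $A_{j+1}$, and drop the subscript $j$ from the parameters. Let $a_t,h_t$ describe the step in its $t$th iteration, and let $c_t$ be the multiplier of the run of $A_j$ that follows. Expand the product of these $2\times2$ matrices by the number of off-diagonal factors. The multiplier of $A_{j+1}$ is
\[
c'=\prod_ta_t-\Sigma+E,\qquad
\Sigma=\theta^2\sum_{s<t}h_sh_t\,c_s\cdots c_{t-1}\prod_{r\ne s,t}a_r,
\]
where
\[
|E|\le\sum_{k\ge2}\frac{y^{2k}}{(2k)!}\le\frac{y^4}{20},\qquad
0\le1-\prod_ta_t\le n\theta^2=\frac{y^4\Gamma}{\eta^2}\le\frac{y^4}{10}.
\]
Since $|\Sigma|\le y^2/2$, we have $c'\ge0$. Since $A_{j+1}$ is a contraction, $c'\le1$.

If $x\ne b_{j+1}$, then $|h_t|\le\eta$ and $0\le c_t\le1-\Gamma$. Thus $|\Sigma|\le\theta^2\eta^2n/\Gamma=y^4$, and $1-c'\le2y^4=\gamma_{j+1}$.

If $x=b_{j+1}$, then $h_t\ge1/2$ and $c_t\ge1-\gamma$. We have
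\[
\sum_{s<t}(1-\gamma)^{t-s}\ge\sum_{k=1}^{\infty}(n-k)(1-\gamma)^k
=(1-\gamma)\Big(\frac n\gamma-\frac1{\gamma^2}\Big)\ge0.94\,\frac n\gamma .
\]
The products of the $a_r$ are at least $0.99$, so $\Sigma\ge0.23\,y^2/(n\gamma)$. Also $y^2/(n\gamma)=y^4C_j/\eta^2\ge36y^4$. Hence $1-c'\ge\Sigma-|E|\ge y^2/(5n\gamma)=\Gamma_{j+1}$. This proves \eqref{eq:rates}. Since $b_L=1$, repeating $A_L$ a total of $\lceil1/\Gamma_L\rceil$ times gives part 1.

\paragraph*{Amplitudes.}
Let $x=0$. Suppose a run of $A_{j+1}$ starts with amplitude at most $\alpha$ on level $j+1$. By contractivity, this bound holds throughout the run. A step, or part of a rotation step, increases the absolute amplitude on level $j$ by at most $\theta_j|h|\alpha$. So that amplitude never exceeds
\[
\beta=\begin{cases}\alpha\,\theta_j\eta/\Gamma_j&\text{if }b_{j+1}=1,\\ \alpha\,y_j&\text{if }b_{j+1}=0.\end{cases}
\]
In the first case we summed a geometric series using \eqref{eq:rates}. In the second we summed the $n_j$ steps.

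Assign $(\alpha,\beta)$ to these steps. Use $\beta$ as the initial bound for the nested runs of $A_j$, and start with $\alpha=1$ for $A_L$. Each ratio $\beta/\alpha$ lies in $[\eta^{O(L)},1]$, so all assigned numbers lie in $[\eta^{O(L^2)},1]$.

Let $W_j$ be the sum of $\theta\alpha\beta$ over one run of $A_j$ with initial bound $1$. Then $W_0=0$, and
\[
W_{j+1}=\begin{cases}
y_j^4\,(1/\eta+W_j/\Gamma_j)&\text{if }b_{j+1}=1,\\
y_j^2\,(1+n_jW_j)&\text{if }b_{j+1}=0.
\end{cases}
\]
Put $w_j=W_j/\gamma_j$ if $b_j=1$, and $w_j=W_j/\Gamma_j$ if $b_j=0$. The two cases give $w_{j+1}=(1/\eta+w_j)/2$ and $w_{j+1}\le105(1+21w_j)$. Hence $w_L\le5000^L/\eta$. The sum over $A$ is at most $2W_L/\Gamma_L=2w_L/C_L$, which proves part 2. \qed

\subsection{Proof of Lemma~\ref{lem:parallel}}\label{app:parallel}

Put $s=\theta/r$, $G=\sum_ih_iG_i$, and $H=\sum_ih_i\kb ii\otimes I$. Let $\Pi$ project onto the configurations with at most $4N\alpha^2$ sites in $u$ and at most $4N\beta^2$ sites in $v$. The known operators
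\[
V_u=\frac1{2\alpha\sqrt N}\sum_i\ket i\otimes\kb vu_i\,\Pi,
\qquad
V_v=\frac1{2\beta\sqrt N}\sum_i\ket i\otimes\kb vv_i\,\Pi
\]
are contractions, and
\[
\frac{\Pi G\Pi}{8N\alpha\beta}
=\frac12\big(V_v^\dagger HV_u-V_u^\dagger HV_v\big)
=\frac12\begin{pmatrix}V_v\\-V_u\end{pmatrix}^{\!\dagger}
\begin{pmatrix}H&0\\0&H\end{pmatrix}
\begin{pmatrix}V_u\\V_v\end{pmatrix}.
\]
Let $Y=s\Pi G\Pi$. Since $8N\alpha\beta s\le1/2$, one use of the given block-encoding yields a block-encoding of $2Y$.

Let $S=I+Y+Y^2/2$. Two uses block-encode $S/2$. As $Y^\dagger=-Y$, we have $S^\dagger S=I+Y^4/4$. So oblivious amplitude amplification block-encodes
\[
\tilde S=S\,(I-Y^4/8)
\]
with six uses in total. Since $\|Y\|\le1/2$, we have $\|(\tilde S-S)\psi\|\le\|Y^3\psi\|$.

Next we remove $\Pi$. Each application of $G$ changes the two occupation numbers by at most one. For $k\le3$, the operators $Y^k$ and $(sG)^k$ therefore agree on configurations that are at least three below both cutoffs. The expected occupations in $\psi$ are at least $2N^{9/10}$ below the cutoffs. By Hoeffding's inequality, the remaining component of $\psi$ has norm $e^{-\Omega(N^{4/5})}$. Using $\|G\|\le N$ and Taylor's theorem for the unitary $e^{sG}$, we obtain
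\[
\|(\tilde S-e^{sG})\psi\|\le2s^3\|G^3\psi\|+O(N^3)\,e^{-\Omega(N^{4/5})} .
\]

Finally, measure the Hermitian operators $\mathrm{i}G_1,\dots,\mathrm{i}G_N$ on $\psi$. The outcomes are independent and lie in $[-1,1]$. They have mean zero, because each $\psi_i$ is real and each $G_i$ is real and antisymmetric. Their sum with weights $h_i$ therefore has sixth moment $O(N^3)$. This moment equals $\|G^3\psi\|^2$. Hence
\[
r\,s^3\|G^3\psi\|=O(\theta s^2N^{3/2})=O\big(N^{-1/2}(\alpha\beta)^{-2}\big)=O(N^{-3/10}).
\]
The exponentially small term is negligible because $r\le16N$. \qed

\section{Proof of the Lower Bound}\label{app:harnack}

We prove Lemma~\ref{lem:harnack}. We identify two signed measures if they give the same operator $M$ in every system. Juxtaposition denotes the product measure on concatenated words, with time running from left to right. Powers are understood in the same way.

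\subsection{Measuring Errors by Lost Norm}

For laws $\alpha,\beta$ on $Z^n$ and a system of length $n$, put
\[
d_\alpha(\psi)=\|\psi\|^2-\|M(\alpha)\psi\|^2,\qquad
d^*_\beta(\phi)=\|\phi\|^2-\|M(\beta)^\dagger\phi\|^2 .
\]
Let $\|\sigma\|_{\alpha,\beta}$ be the least $K$ such that
\[
|\langle\phi,M(\sigma)\psi\rangle|\le K\sqrt{d_\alpha(\psi)\,d^*_\beta(\phi)}
\]
for all systems and all vectors $\phi,\psi$, or $\infty$ if there is no such $K$. This quantity is homogeneous in $\sigma$ and satisfies the triangle inequality.

\begin{lemma}\label{lem:calculus}
Let $\alpha,\alpha',\beta,\beta'$ be laws with $\alpha\ge\rho\alpha'$ and $\beta\ge\rho'\beta'$, where $\rho,\rho'\in(0,1]$. For every $R\ge1$:
\begin{enumerate}
\item[(a)] $\|\sigma\|_{\alpha,\beta}\le(\rho\rho')^{-1/2}\|\sigma\|_{\alpha',\beta'}$.
\item[(b)] $\big\|\sum_{s=1}^R\alpha^{s-1}\sigma\beta^{R-s}\big\|_{\alpha^R,\beta^R}\le\|\sigma\|_{\alpha,\beta}$.
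\item[(c)] Each of the measures
\[
\sum_{s=1}^R\big(\alpha^{s-1}-(\alpha')^{s-1}\big)(\beta'-\beta)\beta^{R-s}
\quad\text{and}\quad
\sum_{s=1}^R\alpha^{s-1}(\alpha'-\alpha)\big(\beta^{R-s}-(\beta')^{R-s}\big)
\]
has $\|\cdot\|_{\alpha^R,\beta^R}\le R(\rho\rho')^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\alpha=\rho\alpha'+(1-\rho)\alpha''$ with $\alpha''$ a law. The variance decomposition expresses $d_\alpha(\psi)$ as the weighted average of $d_\omega(\psi)+\|M(\omega-\alpha)\psi\|^2$ over $\omega\in\{\alpha',\alpha''\}$. Hence
\begin{equation}\label{eq:var}
d_\alpha(\psi)\ge\rho\,d_{\alpha'}(\psi)+\rho\,\|M(\alpha'-\alpha)\psi\|^2 .
\end{equation}
The analogous inequality holds for $d^*$. This gives (a).

Split a system of length $Rn$ into $R$ blocks, and use a subscript $s$ for quantities in block $s$. Define
\[
\psi_s=M_{s-1}(\alpha)\cdots M_1(\alpha)\psi,\qquad
\phi_s=M_{s+1}(\beta)^\dagger\cdots M_R(\beta)^\dagger\phi .
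\]
The losses telescope:
\[
\sum_sd_{\alpha,s}(\psi_s)=d_{\alpha^R}(\psi),\qquad
\sum_sd^*_{\beta,s}(\phi_s)=d^*_{\beta^R}(\phi).
\]
The matrix element in (b) is $\sum_s\langle\phi_s,M_s(\sigma)\psi_s\rangle$, so (b) follows from Cauchy--Schwarz.

For the first measure in (c), expand
\[
\alpha^{s-1}-(\alpha')^{s-1}=\sum_{t<s}\alpha^{t-1}(\alpha-\alpha')(\alpha')^{s-1-t}.
\]
The blocks between $t$ and $s$ contribute a contraction. By \eqref{eq:var}, the matrix element is therefore at most
\[
\sum_{t<s}\|M_t(\alpha-\alpha')\psi_t\|\,\|M_s(\beta'-\beta)^\dagger\phi_s\|
\le\frac1{\sqrt{\rho\rho'}}\sum_t\sqrt{d_{\alpha,t}(\psi_t)}\;\sum_s\sqrt{d^*_{\beta,s}(\phi_s)} .
\]
Cauchy--Schwarz gives the claim. The second measure is handled by reversing time and taking adjoints.
\end{proof}

\subsection{Construction of the Laws}

\paragraph*{One round.}
Let $D=2m+1$. After our identification, the signed measures of mass one on $Z$ form an affine space $\mathbb A$. By trigonometric interpolation, the point masses $\delta_z$ with $z\in Z_b$ are an affine basis of $\mathbb A$, for either value of $b$.

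For nodes $z_0<\dots<z_{2m}$ in $Z_b$, the Lagrange polynomials satisfy, at every $z\in Z$,
\[
\prod_{k\ne j}\left|\frac{\sin((z-z_k)/2)}{\sin((z_j-z_k)/2)}\right|
\le\frac{(\pi am)^{2m}}{j!\,(2m-j)!}.
\]
Indeed, each numerator is at most $a\Delta/2$, and each denominator is at least $|j-k|\Delta/(2\pi m)$. The sum of these bounds over $j$ is at most $(\pi ea)^{2m}$.

Let $u_b$ be the uniform law on $Z_b$. For $z\in Z_b$ and $k\ge0$, put
\[
p_k^z=2^{-k}u_b+(1-2^{-k})\delta_z,\qquad \rho_k=\frac1{2^{k+1}-1}.
\]
Then
\begin{equation}\label{eq:mart}
p_k^z=\rho_ku_b+(1-\rho_k)p_{k+1}^z .
\end{equation}
We have $\delta_z=2p_1^z-u_b$, and $u_b$ is the average of the $p_1^z$ over $z\in Z_b$. So these $p_1^z$ also form an affine basis of $\mathbb A$. Write $p=\sum_{z\in Z_b}\lambda^b_z(p)\,p_1^z$. For every law $p$ on $Z$,
\[
\sum_z\lambda^b_z(p)=1,\qquad\sum_z|\lambda^b_z(p)|\le\Lambda:=3(\pi ea)^{2m}.
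\]

\paragraph*{Many rounds.}
Fix an integer $R\ge1$. We define laws on words of length $R^j$, starting from $P^z_{0,k}=p^z_k$. Given the laws $P^z_{j,k}$, put
\[
\mu_j=\frac1{2D}\sum_{z\in Z_0}\big(P^z_{j,0}+P^z_{j,1}\big),\qquad
\nu_j=\frac1{2D}\sum_{z\in Z_1}\big(P^z_{j,0}+P^z_{j,1}\big),
\]
and
\[
\tau^z_{j,k}=\begin{cases}
\rho_k\mu_j+(1-\rho_k)P^z_{j,k+1}&\text{if }z\in Z_0,\\
\rho_k\nu_j+(1-\rho_k)P^z_{j,k+1}&\text{if }z\in Z_1,
\end{cases}
\qquad
P^z_{j+1,k}=(\tau^z_{j,k})^R .
\]
Informally, a block has a preferred angle $z$, and each sub-block either inherits this preference or starts afresh. The longer a preference has been inherited, the less likely it is to be dropped.

The laws $\mu_j$ and $\nu_j$ use only letters from $Z_0$ and $Z_1$, respectively. Since $\rho_0=1$,
\begin{equation}\label{eq:half}
\mu_{j+1}\ge\tfrac12\mu_j^R,\qquad\nu_{j+1}\ge\tfrac12\nu_j^R .
\end{equation}

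\subsection{Induction on Scales}

The next lemma says that the affine relations among the $p^z_k$ persist at every scale, up to errors controlled by lost norm.

\begin{lemma}\label{lem:scales}
Let $B=\sqrt{2D}$, $K_0=0$, and $K_{j+1}=22\Lambda B(K_j+R)$. For every $j$ there are affine maps $F_j^0,F_j^1$ from $\mathbb A$ to signed measures on $Z^{R^j}$ such that, for all $k\ge0$,
\begin{align}
\|P^z_{j,k}-F_j^0(p^z_k)\|_{P^z_{j,k},\,\nu_j}&\le2^kK_j&&\text{for }z\in Z_0,\label{eq:i}\\
\|P^z_{j,k}-F_j^1(p^z_k)\|_{\mu_j,\,P^z_{j,k}}&\le2^kK_j&&\text{for }z\in Z_1,\label{eq:ii}\\
\|F_j^0(p)-F_j^1(p)\|_{\mu_j,\,\nu_j}&\le K_j&&\text{for every law $p$ on $Z$}.\label{eq:iii}
\end{align}
\end{lemma}

\begin{proof}
For $j=0$, let both maps be the identity. Assume the statement for $j$, and drop the subscript $j$. Put $K'=3BK$, and define the affine maps
\[
\ell^b(p)=\sum_{z\in Z_b}\lambda^b_z(p)\,P^z_1 .
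\]

\emph{Step 1: the laws with $k\le1$.}
For $k\in\{0,1\}$, the law $P^z_k$ occurs in $\mu$ or $\nu$ with weight at least $B^{-2}$. By the hypotheses and Lemma~\ref{lem:calculus}(a),
\[
\|P^z_k-F^b(p^z_k)\|_{\mu,\nu}\le2BK+K\le K'
\]
for all $z\in Z$ and both values of $b$. Taking affine combinations gives, for all $b,b'$ and every law $p$,
\begin{equation}\label{eq:center}
\|\mu-F^b(u_0)\|_{\mu,\nu}\le K',\quad
\|\nu-F^b(u_1)\|_{\mu,\nu}\le K',\quad
\|\ell^{b'}(p)-F^b(p)\|_{\mu,\nu}\le\Lambda K'.
\end{equation}

\emph{Step 2: the mixtures.}
Let $z\in Z_0$, $\tau=\tau^z_k$ and $p=p^z_k$. By \eqref{eq:mart},
\[
\tau-\ell^1(p)=(1-\rho_k)\big(P^z_{k+1}-F^0(p^z_{k+1})\big)
+\rho_k\big(\mu-F^0(u_0)\big)+\big(F^0(p)-\ell^1(p)\big).
\]
Use \eqref{eq:i} and $\tau\ge(1-\rho_k)P^z_{k+1}$ for the first term, which vanishes if $k=0$. Use \eqref{eq:center} and $\tau\ge\rho_k\mu$ for the other two. Since $\rho_k^{-1/2}\le2^{k+1}$, Lemma~\ref{lem:calculus}(a) gives
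\begin{equation}\label{eq:mix}
\|\tau-\ell^1(p)\|_{\tau,\nu}\le2^{k+1}K+2^{k+1}(1+\Lambda)K'\le5\cdot2^k\Lambda K' .
\end{equation}
For $z\in Z_1$, the same computation with $F^1$, $\nu$, $u_1$ and \eqref{eq:ii} gives
\begin{equation}\label{eq:mix2}
\|\tau-\ell^0(p)\|_{\mu,\tau}\le5\cdot2^k\Lambda K' .
\end{equation}

\emph{Step 3: the new maps.}
With sums over $s=1,\dots,R$, define
\begin{align*}
F^0_{j+1}(p)&=\nu^R+\sum_s\mu^{s-1}\big(\ell^1(p)-\nu\big)\nu^{R-s},\\
F^1_{j+1}(p)&=\mu^R+\sum_s\mu^{s-1}\big(\ell^0(p)-\mu\big)\nu^{R-s}.
\end{align*}
Since $\mu^R-\nu^R=\sum_s\mu^{s-1}(\mu-\nu)\nu^{R-s}$, we have
\[
F^0_{j+1}(p)-F^1_{j+1}(p)=\sum_s\mu^{s-1}\big(\ell^1(p)-\ell^0(p)\big)\nu^{R-s}.
\]
By \eqref{eq:center} and Lemma~\ref{lem:calculus}(b), this has $\|\cdot\|_{\mu^R,\nu^R}\le2\Lambda K'$. By \eqref{eq:half}, it has $\|\cdot\|_{\mu_{j+1},\nu_{j+1}}\le4\Lambda K'\le K_{j+1}$. This proves \eqref{eq:iii} for $j+1$.

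\emph{Step 4: the new products.}
Let $z\in Z_0$, with $\tau$ and $p$ as in Step 2. From $\tau^R-\nu^R=\sum_s\tau^{s-1}(\tau-\nu)\nu^{R-s}$ we get
\[
\tau^R-F^0_{j+1}(p)=\sum_s\tau^{s-1}\big(\tau-\ell^1(p)\big)\nu^{R-s}
+\sum_s\big(\tau^{s-1}-\mu^{s-1}\big)\big(\ell^1(p)-\nu\big)\nu^{R-s}.
\]
We bound both sums in $\|\cdot\|_{\tau^R,\nu^R}$. The first is at most $5\cdot2^k\Lambda K'$, by \eqref{eq:mix} and Lemma~\ref{lem:calculus}(b). In the second, expand
\[
\ell^1(p)-\nu=\sum_{z'\in Z_1}\lambda^1_{z'}(p)\,\big(P_1^{z'}-\nu\big).
\]
We have $\tau\ge\rho_k\mu$ and $\nu\ge B^{-2}P_1^{z'}$. So Lemma~\ref{lem:calculus}(c) bounds the second sum by $2^{k+1}\Lambda BR$. Using \eqref{eq:half},
\[
\|\tau^R-F^0_{j+1}(p)\|_{\tau^R,\nu_{j+1}}\le\sqrt2\cdot2^k\Lambda B\,(15K+2R)\le2^kK_{j+1}.
\]
As $\tau^R=P^z_{j+1,k}$, this is \eqref{eq:i} for $j+1$.

For $z\in Z_1$, the identity $\tau^R-\mu^R=\sum_s\mu^{s-1}(\tau-\mu)\tau^{R-s}$ gives
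\[
\tau^R-F^1_{j+1}(p)=\sum_s\mu^{s-1}\big(\tau-\ell^0(p)\big)\tau^{R-s}
+\sum_s\mu^{s-1}\big(\ell^0(p)-\mu\big)\big(\tau^{R-s}-\nu^{R-s}\big).
\]
By \eqref{eq:mix2}, Lemma~\ref{lem:calculus}(b), and the second bound in Lemma~\ref{lem:calculus}(c), the same two estimates hold in $\|\cdot\|_{\mu^R,\tau^R}$. Together with \eqref{eq:half}, this proves \eqref{eq:ii} for $j+1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:harnack}}

Let $L=\max\{1,\lceil\sqrt{(\log T)/m}\rceil\}$ and $R=\lceil T^{1/L}\rceil$. Pad the system with identities to length $R^L$. Take $\mu=\mu_L$ and $\nu=\nu_L$; the required laws are their marginals on the first $T$ letters. With the notation of Step 1 at scale $L$,
\[
\nu-\mu=\big(\nu-\ell^0(u_1)\big)+\sum_{z\in Z_0}\lambda^0_z(u_1)\,\big(P^z_1-\mu\big).
\]
By \eqref{eq:center}, the first term has $\|\cdot\|_{\mu,\nu}\le2\Lambda K'=6\Lambda BK_L$. Since $d^*_\nu(\phi)\le\|\phi\|^2$, its operator maps $\psi$ to a vector of norm at most $6\Lambda BK_L\sqrt{d_\mu(\psi)}$. By \eqref{eq:var}, we have $\|M(P^z_1-\mu)\psi\|\le B\sqrt{d_\mu(\psi)}$ for every $z\in Z_0$. Therefore
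\[
\|M(\nu-\mu)\psi\|^2\le C\,d_\mu(\psi),\qquad C=\Lambda^2B^2(6K_L+1)^2 .
\]
The recursion gives $K_L\le R(44\Lambda B)^L=R\cdot2^{O(mL)}$. Finally, $R\le2\cdot2^{\sqrt{m\log T}}$ and $mL\le m+\sqrt{m\log T}$. Hence $C=2^{O(m+\sqrt{m\log T})}$. \qed

\begin{thebibliography}{99}

\bibitem{ars} M.~Agarwal, S.~Rao, and F.~Song. Noisy quantum query complexity via fractional block sensitivity. arXiv:2610.00506, 2026.

\bibitem{abp} S.~Arunachalam, J.~Bri\"et, and C.~Palazuelos. Quantum query algorithms are completely bounded forms. \emph{SIAM Journal on Computing}, 48(3), 2019.

\bibitem{bj} A.~Belovs and S.~Jeffery. Space-efficient quantum error reduction without log factors. arXiv:2502.09249, 2025.

\bibitem{by} A.~Belovs and D.~Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

\bibitem{bbbv} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM Journal on Computing}, 26(5), 1997.

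\bibitem{bccks} D.~W. Berry, A.~M. Childs, R.~Cleve, R.~Kothari, and R.~D. Somma. Simulating Hamiltonian dynamics with a truncated Taylor series. \emph{Physical Review Letters}, 114:090502, 2015.

\bibitem{bks} S.~Buchholz, J.~M. K\"ubler, and B.~Sch\"olkopf. Multi-armed bandits and quantum channel oracles. arXiv:2301.08544, 2023.

\bibitem{bfnr} H.~Buhrman, L.~Fortnow, I.~Newman, and H.~R\"ohrig. Quantum property testing. \emph{SIAM Journal on Computing}, 37(5), 2008.

\bibitem{bnrw} H.~Buhrman, I.~Newman, H.~R\"ohrig, and R.~de Wolf. Robust polynomials and quantum algorithms. \emph{Theory of Computing Systems}, 40(4), 2007.

\bibitem{cs} E.~Christensen and A.~M. Sinclair. Representations of completely bounded multilinear operators. \emph{Journal of Functional Analysis}, 72, 1987.

\bibitem{es} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Annals of Statistics}, 9(3), 1981.

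\bibitem{gslw} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe. Quantum singular value transformation and beyond. In \emph{STOC}, 2019.

\bibitem{hosten} O.~Hosten, M.~T. Rakher, J.~T. Barreiro, N.~A. Peters, and P.~G. Kwiat. Counterfactual quantum computation through quantum interrogation. \emph{Nature}, 439, 2006.

\bibitem{hmw} P.~H{\o}yer, M.~Mosca, and R.~de Wolf. Quantum search on bounded-error inputs. In \emph{ICALP}, 2003.

\bibitem{hu} Jiachen Hu, T.~Li, X.~Wang, Y.~Xue, C.~Zhang, and H.~Zhong. Quantum non-identical mean estimation: Efficient algorithms and fundamental limits. arXiv:2405.12838, 2024.

\bibitem{hcc} Jiarui Hu, S.~Chakraborty, and L.~Chen. Non-stationary quantum bandits under a variation budget. arXiv:2612.36392, 2026.

\bibitem{kwiat} P.~Kwiat, H.~Weinfurter, T.~Herzog, A.~Zeilinger, and M.~A. Kasevich. Interaction-free measurement. \emph{Physical Review Letters}, 74:4763, 1995.

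\bibitem{lmp} D.~R. Lolck, L.~Man\v{c}inska, and M.~Paraashar. Quantum advantage with faulty oracle. arXiv:2411.04931, 2024.

\bibitem{ps} V.~I. Paulsen and R.~R. Smith. Multilinear maps and tensor norms on operator systems. \emph{Journal of Functional Analysis}, 73, 1987.

\bibitem{rs} O.~Regev and L.~Schiff. Impossibility of a quantum speed-up with a faulty oracle. In \emph{ICALP}, 2008.

\bibitem{rosmanis} A.~Rosmanis. Quantum search with noisy oracle. arXiv:2309.14944, 2023.

\bibitem{sc} R.~Shen and S.~Choi. Oracle distillation. arXiv:2609.31596, 2026.

\bibitem{simon} D.~R. Simon. On the power of quantum computation. \emph{SIAM Journal on Computing}, 26(5), 1997.

\bibitem{temme} K.~Temme. A note on the runtime of a faulty Hamiltonian oracle. arXiv:1404.1977, 2014.

\bibitem{wylc} D.~Wang, X.~You, T.~Li, and A.~M. Childs. Quantum exploration algorithms for multi-armed bandits. In \emph{AAAI}, 2021. arXiv:2007.07049.

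\end{thebibliography}
\end{document}
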